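\documentclass[a4paper,10pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Assumption}[Thm]{Assumption}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\pen}{\mathfrak{p}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\gam}{\gamma}
\newcommand{\al}{\alpha}
\newcommand{\p}{\partial}
\newcommand{\sumj}{\sum_{j=1}^{n}}

\title[Almost sure model selection for ergodic diffusions]
{Exact thresholds for almost sure model selection in ergodic diffusion models}
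\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how large the penalty of a Schwarz type criterion must be for the right model to be selected for all large $n$, almost surely, from high-frequency samples of one path. The data come from a scalar ergodic diffusion with smooth coefficients, at least one candidate for the scale coefficient is correct, the correct candidates are identifiable, and the sampling step decreases regularly, for instance as $n^{-\kappa}$ with $1/2<\kappa<1$.
The classical answer $\log\log n$ of Hannan and Quinn fails for the scale. For the Gaussian quasi-log likelihood the exact threshold is $\frac13\log n$. A smoothed quasi-likelihood lowers it to $\sqrt{(8/3)\log n\log\log n}$. Under a uniform moment condition this is optimal, constant included: no strongly consistent rule of any kind has power tending to one against local alternatives whose information is a smaller multiple of this quantity.
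It follows that, outside a null set of parameter values, the best almost sure rate for estimating a scale parameter is $n^{-1/2}(\log n\log\log n)^{1/4}$. The Gaussian quasi maximum likelihood estimator does not attain it.
\end{abstract}

\maketitle

\section{Introduction}

Let the data-generating process $X$ solve the scalar stochastic differential equation (SDE)
\begin{equation}\label{sde}
dX_t=A(X_t)dt+C(X_t)dW_t
\end{equation}
on $(\Omega,\F,\F_t,P)$, where:
\begin{itemize}
\item $A$ and $C>0$ are unknown Lipschitz functions.
\item $W$ is a standard Wiener process independent of $X_0$.
\item $(\F_t)$ is generated by $X_0$ and $W$, or equivalently by $X$.
\end{itemize}
At stage $n$ we see $\bX_n=(X_{jh_n})_{j=0}^n$, where $T_n:=nh_n\to\infty$ and $nh_n^2\to0$. Finitely many candidates $c_m(x,\gam)$ for the scale coefficient and $a_m(x,\al)$ for the drift are given. A selection rule is \emph{strongly consistent} if, with probability one, it returns the smallest correct candidate for all large $n$. Our objective is to find the exact price of strong consistency, first for penalized quasi-likelihoods and then for arbitrary rules.

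The Bayesian information criterion \cite{Sch} subtracts $\frac12\log n$ per parameter from the maximal log-likelihood. Hannan and Quinn \cite{HQ} showed for autoregressions that this is more than strong consistency needs: the threshold is $\log\log n$. Their argument rests on the law of the iterated logarithm (LIL), and it extends to general likelihoods and to misspecified models \cite{Nis,SW}. The order $\log\log n$ also appears in Farrell's lower bound for arbitrary sequential tests \cite{Far}. The threshold matters because any excess penalty is paid for by overlooking small effects.

For high-frequency data, quasi-Bayesian information criteria (QBIC) were derived by Eguchi and Masuda \cite{EM18}. Eguchi and Uehara \cite{EU}, whose setting is our starting point, studied a stepwise version for non-nested and misspecified candidates. Later work treats L\'evy noise \cite{EM24}, volatility models contaminated by jumps \cite{EM26}, and structural equation models \cite{KU}. As far as we know, all the consistency results in this literature hold in probability. Such results do not single out a penalty: in our setting every diverging penalty of order $o(n)$ selects the scale consistently in probability.

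We will show that the almost sure theory differs from the classical one. Suppose that the smoothness, ergodicity and identifiability conditions of Section \ref{sec_ass} hold, that some scale candidate is correct, and that $h_n$ decreases regularly. Then:
\begin{itemize}
\item For the Gaussian quasi-log likelihood, the threshold for the scale is $\frac13\log n$. Thus Schwarz's penalty is strongly consistent, and the Hannan--Quinn penalty overfits infinitely often.
\item After a smoothing of the squared increments, the threshold becomes
\begin{equation}\label{lambda}
\lambda_n:=\sqrt{\tfrac83\log n\,\log\log n}.
\end{equation}
\item No rule can improve on $\lambda_n$, even by a constant factor, in the sense of Theorem \ref{thm_opt}. This is our main result.
\end{itemize}

The reason is that the samples $\bX_n$ are not nested. Two thirds of the variance of the scale score is shared by all grids with about the same step, and this part moves slowly with $n$. The other third is renewed whenever the grid changes. Smoothing trades the second part against the first. For the lower bound we perturb the law of the continuous path so that, on one particular grid, it imitates a change of the scale parameter. We then show that the perturbation is invisible when the grid is drawn at random.

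Several ingredients have precedents. A single logarithm governs triangular arrays with independent rows \cite{HW}, and the role of nesting in the almost sure convergence of quadratic variations is classical \cite{Dud}. The factor $2/3$ is the known variance reduction obtained by averaging realized variance over shifted grids \cite{ZMA}. Our smoothed squares form a realized kernel, a device developed against observation noise \cite{BHLS}. The truncated second moment method for mixtures is standard in minimax testing \cite{IS}.

Section \ref{sec_ass} collects the notation and assumptions. Section \ref{sec_res} states the results, and Section \ref{sec_ex} works out two examples. All proofs are in the Appendix.

\section{Notations and Assumptions}\label{sec_ass}

The following symbols are used throughout.
\begin{itemize}
\item For a vector $u$ and a matrix $B$, $u^{\otimes2}=uu^\top$ and $B[u,u]=u^\top Bu$.
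\item $x_n\lesssim y_n$ means $x_n=O(y_n)$, and $x_n\sim y_n$ means $x_n/y_n\to1$.
\item $X_j=X_{jh_n}$ and $\Delta_jX=X_j-X_{j-1}$. For a function $f$ we put $f_j=f(X_j)$ and $f_j(\gam)=f(X_j,\gam)$.
\item $\|\cdot\|_q$ is the $L^q(P)$-norm, and $\pi(f)=\int fd\pi$.
\item $L_1=\log n$ and $L_2=\log\log n$, with $n\geq16$.
\end{itemize}
The parameter of the scale candidate $c_m>0$ ranges over the closure of a bounded convex domain $\Theta_m\subset\R^{p_m}$. The drift parameters range over sets of the same kind.

\begin{Assumption}\label{A_design}
For some $\epsilon_0>0$ and all large $n$, $n^{-1+\epsilon_0}\leq h_n\leq n^{-1/2-\epsilon_0}$.
\end{Assumption}

We call the design \emph{regular} if $n(h_n/h_{n+1}-1)\to\kappa$ for some $\kappa\in(1/2,1)$. The standard example is $h_n=n^{-\kappa}$.

\begin{Assumption}\label{A_smooth}
The functions $A$, $C$, $1/C$, $c_m$, $1/c_m$ and $a_m$ are of class $\mathcal C^4$ in all their arguments. They and their derivatives up to order four grow at most polynomially in $x$, uniformly in the parameters.
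\end{Assumption}

\begin{Assumption}\label{A_erg}
For every $q>0$, $\sup_tE|X_t|^q<\infty$. There is a probability measure $\pi_0$ such that, for every $q>0$ and some $b_q>0$,
\[
\big|E[f(X_t)\mid X_0=x]-\pi_0(f)\big|\lesssim e^{-b_qt}(1+|x|^q)
\]
uniformly in $t$, $x$ and measurable $f$ with $|f(y)|\leq1+|y|^q$.
\end{Assumption}

A scale candidate is \emph{correct} if $c_m(\cdot,\gam_m^\star)=C$ for some $\gam_m^\star\in\bar\Theta_m$. For a correct candidate we set
\[
w_m=\p_\gam\log c_m(\cdot,\gam_m^\star),\qquad \I_m=2\pi_0(w_m^{\otimes2}),
\]
and we let $V_m\subset L^2(\pi_0)$ be the span of the components of $w_m$.

\begin{Assumption}\label{A_id}
There is a correct scale candidate, and exactly one correct candidate $m^\star$ has the smallest dimension. For each correct $m$, the value $\gam_m^\star$ is unique and belongs to $\Theta_m$, and $\I_m$ is positive definite.
\end{Assumption}

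The candidates need not be nested, and no identifiability is required of the incorrect ones. The last assumption is used only for the comparison with arbitrary rules. It concerns one correct candidate $m$. Write $P_\gam$ for the law of the solution of \eqref{sde} with $C$ replaced by $c_m(\cdot,\gam)$, the drift and the initial law being unchanged.

\begin{Assumption}\label{A_alt}
For $\gam$ in a neighborhood of $\gam_m^\star$, $c_m(\cdot,\gam)$ is Lipschitz. For every $q>0$, $\sup_tE_\gam|X_t|^q$ is bounded on this neighborhood.
\end{Assumption}

For $\varrho\in[0,1)$ we define
\begin{equation}\label{gql}
\G_{1,n}^{(m)}(\gam)=-\frac12\sumj\left\{\log c_m^2(X_{j-1},\gam)+\frac{R_j}{h_nc_m^2(X_{j-1},\gam)}\right\},\qquad
R_j=(\Delta_jX)^2+2\Delta_jX\sum_{l=1}^{j-1}\varrho^l\Delta_{j-l}X.
\end{equation}
Two choices of $\varrho$ will be used. The \emph{plain} case $\varrho=0$ is the usual Gaussian quasi-likelihood. The \emph{smoothed} case is
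\[
\varrho=\varrho_n:=1-\frac1{k_n},\qquad k_n:=1\vee\sqrt{\frac{L_1}{6L_2}}.
\]
In either case let $\hat\gam_{m,n}$ maximize \eqref{gql} over $\bar\Theta_m$. Given a penalty $0\leq\pen_n=o(n)$, let $\hat m_n$ maximize
\[
\mathrm{QBIC}_{1,n}^{(m)}=\G_{1,n}^{(m)}(\hat\gam_{m,n})-p_m\pen_n .
\]
With $\hat c=c_{\hat m_n}(\cdot,\hat\gam_{\hat m_n,n})$, the drift is then selected by means of
\begin{equation}\label{gql2}
\G_{2,n}^{(m)}(\al)=-\frac12\sumj\frac{(\Delta_jX-h_na_m(X_{j-1},\al))^2}{h_n\hat c^2(X_{j-1})}.
\end{equation}

\section{Main results}\label{sec_res}

Incorrect candidates are eventually rejected under every penalty $\pen_n=o(n)$ (Lemma \ref{lem_exp}). In Theorems \ref{thm_plain} and \ref{thm_smooth} we therefore suppose that there is a correct candidate besides $m^\star$. We put
\[
\LR_n^{(m)}=\G_{1,n}^{(m)}(\hat\gam_{m,n})-\G_{1,n}^{(m^\star)}(\hat\gam_{m^\star,n}),\qquad
d=\min\{p_m-p_{m^\star}: m\neq m^\star\text{ is correct}\}.
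\]

\begin{Thm}\label{thm_plain}
Let Assumptions \ref{A_design}--\ref{A_id} hold, and consider the plain case. For every correct $m\neq m^\star$,
\[
\limsup_{n\to\infty}\frac{\LR_n^{(m)}}{\log n}\leq\frac13\quad a.s.,
\]
with equality if the design is regular. If $\liminf d\pen_n/\log n>1/3$, then $\hat m_n$ is strongly consistent. If the design is regular and $\limsup d\pen_n/\log n<1/3$, then almost surely $\hat m_n\neq m^\star$ infinitely often.
\end{Thm}

\begin{Rem}
The quasi-likelihood of \cite{EU} is twice the plain version of \eqref{gql}. In our normalization, the criterion which they read off from the marginal quasi-likelihood has $\pen_n=\frac14\log n$, and the one in their stepwise procedure has $\pen_n=\frac12\log n$. For $d=1$ and a regular design, the two lie on opposite sides of the threshold.
\end{Rem}

\begin{Thm}\label{thm_smooth}
Let Assumptions \ref{A_design}--\ref{A_id} hold, and consider the smoothed case. For every correct $m\neq m^\star$, $\limsup\LR_n^{(m)}/\lambda_n\leq3/2$ almost surely. If the design is regular, then
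\[
\limsup_{n\to\infty}\frac{\LR_n^{(m)}}{\lambda_n}=1\quad a.s.
\]
In that case $\hat m_n$ is strongly consistent if $\liminf d\pen_n/\lambda_n>1$, and almost surely $\hat m_n\neq m^\star$ infinitely often if $\limsup d\pen_n/\lambda_n<1$.
\end{Thm}

A smaller penalty is a gain only if the criterion keeps its power. We therefore compare rules by the alternatives which they detect. For a correct candidate $m$ and $u\in\R^{p_m}\setminus\{0\}$, let
\begin{equation}\label{alt}
\gam_n=\gam_m^\star+s_nu,\qquad s_n=\sqrt{2\lambda_n/n},\qquad\theta=\I_m[u,u].
\end{equation}
The information $\frac n2\I_m[\gam_n-\gam_m^\star,\gam_n-\gam_m^\star]$ of this alternative equals $\theta\lambda_n$.

\begin{Thm}\label{thm_opt}
Let Assumptions \ref{A_design}--\ref{A_alt} hold, and let the design be regular.
\begin{itemize}
\item[(i)] If $\theta<1$, then for arbitrary Borel sets $B_n\subset\R^{n+1}$,
\[
P(\bX_n\in B_n\text{ infinitely often})\geq\liminf_{n\to\infty}P_{\gam_n}(\bX_n\in B_n).
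\]
In particular, every rule $\tilde m_n=\tilde m_n(\bX_n)$ which is strongly consistent under $P$ satisfies
\[
\limsup_{n\to\infty}P_{\gam_n}(\tilde m_n=m^\star)=1.
\]
\item[(ii)] Let $m\neq m^\star$, and let $u^\top w_m$ be orthogonal to $V_{m^\star}$. For every $\theta>0$, and in both the plain and the smoothed case, $\LR_n^{(m)}/\lambda_n\to\theta$ in $P_{\gam_n}$-probability.
\end{itemize}
\end{Thm}

Directions $u$ as in (ii) exist because $p_m>p_{m^\star}$. Suppose that $m^\star$ and $m$ are the only candidates. If $\theta>1$, the smoothed criterion with $d\pen_n=\theta'\lambda_n$ and $1<\theta'<\theta$ is strongly consistent, and it selects $m$ with $P_{\gam_n}$-probability tending to one. If $\theta<1$, no rule has both properties.

The same boundary governs estimation.

\begin{Cor}\label{cor_est}
Let the design be regular, and fix a candidate $m$ and $z\in\R^{p_m}\setminus\{0\}$.
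\begin{itemize}
\item[(i)] Let Assumptions \ref{A_design}--\ref{A_id} hold with $m$ correct. Put $\Lambda_n=\frac13\log n$ in the plain case and $\Lambda_n=\lambda_n$ in the smoothed case. Then
\[
\limsup_{n\to\infty}\sqrt{\frac n{2\Lambda_n}}\,\big|z^\top(\hat\gam_{m,n}-\gam_m^\star)\big|=\sqrt{\I_m^{-1}[z,z]}\quad a.s.
\]
\item[(ii)] Let $m$ be the only candidate. Suppose that, for every $\gam\in\Theta_m$, Assumptions \ref{A_smooth}--\ref{A_alt} hold with $C=c_m(\cdot,\gam)$, and write $\I(\gam)$ for the corresponding matrix $\I_m$. Then for arbitrary estimators $\tilde\gam_n(\bX_n)$ and Lebesgue almost every $\gam\in\Theta_m$,
\[
P_\gam\left(\limsup_{n\to\infty}\sqrt{\frac n{2\lambda_n}}\,\big|z^\top(\tilde\gam_n-\gam)\big|\geq\sqrt{\I(\gam)^{-1}[z,z]}\right)\geq\frac12.
\]
\end{itemize}
\end{Cor}

Finally, the drift step behaves classically. A drift candidate is correct if $a_m(\cdot,\al_m^\star)=A$ for some $\al_m^\star$, and its information matrix is then $\pi_0((\p_\al a_m(\cdot,\al_m^\star)/C)^{\otimes2})$. Define the dimension gap $d_2$ in the same way as $d$. We select the drift by subtracting a penalty $0\leq\mathfrak q_n=o(T_n)$ per parameter from $\max_\al\G_{2,n}^{(m)}(\al)$.

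\begin{Thm}\label{thm_drift}
Let Assumptions \ref{A_design}--\ref{A_id} hold. Suppose that the drift candidates satisfy the analogue of Assumption \ref{A_id}, that at least two of them are correct, and that $\hat m_n$ is strongly consistent. If $\liminf d_2\mathfrak q_n/\log\log T_n>1$, then the drift selection is strongly consistent. If the design is regular and $\limsup d_2\mathfrak q_n/\log\log T_n<1$, then almost surely it is wrong infinitely often.
\end{Thm}

\begin{Rem}
The lower bounds need some condition on the design. If $h_n$ is constant on each block $2^i\leq n<2^{i+1}$, the samples within a block are nested, and the maximal inequality for martingales gives $\LR_n^{(m)}=O(\log\log n)$. We do not treat pure-jump noise, nor the case where all scale candidates are misspecified. There the scale estimator has rate $\sqrt{T_n}$ \cite{EU}; see \cite{EM24} for the modified penalty needed under L\'evy noise.
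\end{Rem}

\section{Examples}\label{sec_ex}

The logarithmic scales separate slowly: $\lambda_n<\frac13\log n$ only when $\log n>24\log\log n$. The results therefore describe limits of what is possible and are not tuning advice for moderate $n$. We illustrate them by exact computations.

\subsection{Ergodic diffusion model}
Let $dX_t=-\frac12X_tdt+dW_t$, $X_0=0$ and $h_n=n^{-2/3}$, so that $\pi_0=N(0,1)$. Consider
\[
\textbf{Scale 1: }c_1(x,\gam)=e^{\gam_1};\qquad\textbf{Scale 2: }c_2(x,\gam)=e^{\gam_1+\gam_2\sin x},
\]
with all parameters in $[-1,1]$. Assumptions \ref{A_design}--\ref{A_alt} hold, $m^\star=1$, $d=1$ and $\I_2=\mathrm{diag}(2,1-e^{-2})$. The plain criterion eventually settles on Scale 1 if $\pen_n=\frac12\log n$. It returns to Scale 2 infinitely often if $\pen_n=\frac14\log n$, or if $\pen_n$ is any multiple of $\log\log n$. The detection boundary for strongly consistent rules is
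\[
|\gam_2|=\frac{(\frac{32}3\log n\log\log n)^{1/4}}{\sqrt{(1-e^{-2})n}}.
\]

\subsection{Realized variance}
Lemmas \ref{lem_br}, \ref{lem_up} and \ref{lem_mix} below use ergodicity and the growth of $T_n$ only through the term $S^{-1/2}$ in Lemma \ref{lem_av}. This term is absent when the weight function is constant. Hence \eqref{law} also holds for $X=W$, $h_n=1/n$ and $f=1$. Since then $\sum_jR_j-1=\sqrt{2/n}\,M_n[1,\sK_n]$, we get almost surely
\[
\limsup_{n\to\infty}\sqrt{\frac n{\log n}}\,\Big|\sumj(W_{j/n}-W_{(j-1)/n})^2-1\Big|=\frac2{\sqrt3},\qquad
\limsup_{n\to\infty}\frac{\sqrt n\,|\sumj R_j-1|}{(\log n\log\log n)^{1/4}}=\frac4{6^{1/4}},
\]
where $R_j$ in the second formula is smoothed.

\section{Appendix}

Assumptions \ref{A_design}--\ref{A_id} are in force. We often write $h$ and $T$ for $h_n$ and $T_n$, and we put $\xi_j=h^{-1/2}\Delta_jW$. The sequence $\Lambda_n$ is that of Corollary \ref{cor_est}. A \emph{weight} is a $\mathcal C^1$ function which, together with its derivative, has polynomial growth. For a weight $\varphi$ and $|t-s|\leq1$ we have $\|\varphi(X_t)-\varphi(X_s)\|_q\lesssim|t-s|^{1/2}$.

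Events $E_n$ are \emph{overwhelming} if $P(E_n^c)=O(n^{-q})$ for every $q$. They then occur for all large $n$ almost surely. We write $Y_n\approx Y_n'$ if $\{|Y_n-Y_n'|\leq n^{-\epsilon}\}$ is overwhelming for some $\epsilon>0$. We write $Y_n=O^*(x_n)$ if, for every $q$, $\|Y_n\|_q/x_n$ is bounded by a power of $\log n$, uniformly in any further indices. By Markov's inequality, $Y_n=O^*(n^{-\epsilon})$ implies $Y_n\approx0$, simultaneously over polynomially many indices. Note that $h$, $1/T$ and $nh^2$ are all bounded by negative powers of $n$.

For a continuous local martingale $M$ starting from zero, the symbols $M$, $\langle M\rangle$ and $\EE(M)=\exp(M-\langle M\rangle/2)$ without a time index denote terminal values. We use $E[\EE(M)]\leq1$ and the exponential inequality \cite[Chapter IV]{RY}
\begin{equation}\label{bern}
P(|M|>x,\ \langle M\rangle\leq v)\leq2e^{-x^2/(2v)}.
\end{equation}

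\subsection{Quadratic statistics on different grids}

\begin{Lem}\label{lem_av}
Let $\varphi$ be a weight, $q\geq2$ and $0<\delta\leq1\leq S$. Let $\Xi$ be a measurable process such that $\Xi_t$ is a function of the increments of $W$ on $[(t-\delta)^+,t+\delta]$. Then
\[
\Big\|\frac1S\int_0^S\{\varphi(X_t)\Xi_t-\pi_0(\varphi)E\Xi_t\}dt\Big\|_q\lesssim(\delta^{1/2}+S^{-1/2})\sup_t\|\Xi_t\|_{2q}.
\]
If $\varphi$ is constant, the term $S^{-1/2}$ can be omitted.
\end{Lem}

\begin{proof}
Assume $\sup_t\|\Xi_t\|_{2q}=1$, and set $\Xi_t=0$ for $t>S$. In $S^{-1}\int\varphi(X_t)(\Xi_t-E\Xi_t)dt$, replace $X_t$ by $X_{(t-\delta)^+}$ at the cost $O(\delta^{1/2})$. The integral over $[i\delta,(i+1)\delta]$ is then $\F_{(i+2)\delta}$-measurable and centered given $\F_{(i-1)^+\delta}$. Burkholder's inequality in each residue class of $i$ modulo 3 gives the bound $O((\delta/S)^{1/2})$.

It remains to sum $\zeta_i=\int_i^{i+1}(\varphi(X_t)-\pi_0(\varphi))E\Xi_t\,dt$, which vanishes for constant $\varphi$. By Assumption \ref{A_erg}, $\|E[\zeta_i|\F_{i-l}]\|_q\lesssim e^{-bl}$ for some $b>0$ and $0\leq l\leq i$. Write
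\[
\zeta_i=E[\zeta_i|\F_0]+\sum_{l=0}^i\big(E[\zeta_i|\F_{i+1-l}]-E[\zeta_i|\F_{i-l}]\big).
\]
For fixed $l$ the summands are martingale differences in $i$. Hence $\|\sum_i\zeta_i\|_q\lesssim S^{1/2}$.
\end{proof}

A \emph{kernel} is a function $g(t,r)$ of $t\in\R$ and $r\geq0$ which depends on $t$ only through
\[
l=\lfloor t\rfloor-\lfloor t-r\rfloor .
\]
Here $r$ is the distance between two time points in units of $h$, and $l$ is the number of grid points between them. For fixed $r$, the function $g(\cdot,r)$ has period one and at most two jumps per period. Let $\{r\}=r-\lfloor r\rfloor$. Over a period, $l$ equals $\lfloor r\rfloor$ with frequency $1-\{r\}$ and $\lfloor r\rfloor+1$ with frequency $\{r\}$. Define
\[
\bar g(r)=\int_0^1g(t,r)dt,\qquad
(g,g')=2\int_0^1\!\!\int_0^\infty gg'\,drdt=2\sum_{l\geq0}\int_0^\infty gg'\,(1-|r-l|)^+dr,\qquad\|g\|^2=(g,g).
\]
The map $g\mapsto\bar g$ is an orthogonal projection. We need three kernels:
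\[
\sJ=1_{\{l=0\}},\qquad\sK_n=\varrho^l,\qquad
\sL_n=3(r-l)\varrho_n^l+\Big(\frac12-3\{r\}(1-\{r\})\Big)\frac{\varrho_n^{\lfloor r\rfloor}}{k_n}.
\]
In the plain case $\sK_n=\sJ$, whereas $\sL_n$ always uses $\varrho_n$. Put $k=1/(1-\varrho)$, so that $k=1$ or $k=k_n$. The function $\bar\sK_n$ interpolates the sequence $(\varrho^l)$ linearly. Summing geometric series gives
\begin{equation}\label{normK}
\|\sK_n\|^2=\frac{1+\varrho^2}{1-\varrho^2},\qquad
\|\sK_n-\bar\sK_n\|^2=\frac13\sum_{l\geq0}(\varrho^l-\varrho^{l+1})^2=\frac1{3(2k-1)}.
\end{equation}
The first term of $\sL_n$ has $t$-average $3\{r\}(1-\{r\})\varrho_n^{\lfloor r\rfloor}/k_n$ and squared norm $\frac32+3\varrho_n^2/(1-\varrho_n^2)$. The second term has squared norm $O(1/k_n)$. Therefore
\begin{equation}\label{normL}
\bar\sL_n=\frac{\varrho_n^{\lfloor r\rfloor}}{2k_n},\qquad\|\bar\sL_n\|^2\sim\frac1{4k_n},\qquad\|\sL_n\|^2\sim\frac{3k_n}2.
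\end{equation}
The decisive property of $\sL_n$ is that
\begin{equation}\label{cell}
\int_0^\infty(\sL_n-\sJ)\,(1-|r-l|)^+dr=0\qquad\text{for each fixed }l\geq0.
\end{equation}
Indeed, $\frac12-3x(1-x)$ is orthogonal to the affine functions on $[0,1]$, so the second term of $\sL_n$ contributes nothing. For $l\geq1$ the first term is odd about $r=l$. For $l=0$ we have $\int_0^1(3r-1)(1-r)dr=0$. It follows from \eqref{cell} that
\begin{equation}\label{dual}
(\sL_n,\sK_n)=(\sJ,\sK_n)=1,\qquad\|\sL_n\|^2=1+\|\sL_n-\sJ\|^2.
\end{equation}

All kernel sequences below satisfy $|g_n(t,r)|\lesssim L_1e^{-r/L_1}$; we call such sequences \emph{admissible}. For a weight $f$, define the martingale
\[
M_n[f,g]_t=\sqrt{\frac2{T_n}}\int_0^{t\wedge T_n}f(X_s)Y_s\,dW_s,\qquad
Y_s=\frac1{\sqrt{h_n}}\int_0^sg\Big(\frac s{h_n},\frac{s-s'}{h_n}\Big)dW_{s'}.
\]
It is linear in $f$ and in $g$, and for vector-valued $f$ it is taken componentwise. These martingales share one filtration, whatever the grid.

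\begin{Lem}\label{lem_br}
Let $f,f'$ be weights and let $(g_n),(g_n')$ be admissible. Put
\[
\Phi_n[g](t,r)=\frac{1_{[0,T_n]}(t)}{\sqrt{T_nh_n}}\,g\Big(\frac t{h_n},\frac r{h_n}\Big),\qquad
\Gamma_{n,n'}=2\int_0^\infty\!\!\int_0^\infty\Phi_n[g_n]\,\Phi_{n'}[g'_{n'}]\,drdt .
\]
Simultaneously for $n\leq n'\leq n^5$,
\[
\langle M_n[f,g_n],M_{n'}[f',g'_{n'}]\rangle\approx\pi_0(ff')\Gamma_{n,n'}.
\]
Moreover:
\begin{itemize}
\item[(a)] $\Gamma_{n,n}=(g_n,g_n')$.
\item[(b)] $\Gamma_{n,n'}=O^*(\sqrt{h_{n'}/h_n})$.
\item[(c)] If the design is regular, $0<\eta<1/2$ and $n^\eta/2\leq n'-n\leq2n^{1-\eta}$, then
\[
\Gamma_{n,n'}=2\int_0^\infty\bar g_n(r)\,\bar g'_{n'}(rh_n/h_{n'})\,dr+O^*(n^{-\eta}).
\]
\end{itemize}
\end{Lem}

\begin{proof}
The bracket is $2(T_nT_{n'})^{-1/2}\int_0^S(ff')(X_t)Y_tY_t'dt$ with $S=T_n\wedge T_{n'}$. Cutting both kernels off at $r=L_1^3$ changes it by $O^*(n^{-1})$. Apply Lemma \ref{lem_av} with $\Xi_t=Y_tY_t'=O^*(1)$ and $\delta=(h_n\vee h_{n'})L_1^3$, and compute $E\Xi_t$ by the It\^o isometry. The times $t<\delta$ contribute $O^*(\delta)$. This proves the first claim. Part (a) follows from periodicity and part (b) from admissibility.

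For (c), put $\vartheta=h_n/h_{n'}-1$. Regularity gives $\vartheta\sim\kappa(n'-n)/n$ and $T_{n'}\geq T_n$. A change of variables yields
\[
\Gamma_{n,n'}=(1+O(n^{-\eta}))\,2\int_0^\infty\!\!\int_0^1g_n(t,r)\,\frac1n\sum_{j=0}^{n-1}g'_{n'}\big((1+\vartheta)t+j\vartheta,(1+\vartheta)r\big)\,dtdr.
\]
Let $\psi$ have period one, with supremum norm and variation per period at most $B$. Comparing a Riemann sum with the integral over $[x,x+n\vartheta]$ shows that
\[
\Big|\frac1n\sum_{j=0}^{n-1}\psi(x+j\vartheta)-\int_0^1\psi\Big|\lesssim B\Big(\vartheta+\frac1{n\vartheta}\Big)\lesssim Bn^{-\eta}.
\]
Apply this to the inner sum.
\end{proof}

\begin{Lem}\label{lem_exp}
Consider the plain or the smoothed case. If $m$ is correct and $\mathbf e_m$ is an orthonormal basis of $V_m$, then
\[
\sqrt n(\hat\gam_{m,n}-\gam_m^\star)\approx\sqrt2\,\I_m^{-1}M_n[w_m,\sK_n],\qquad
\LR_n^{(m)}\approx\tfrac12|M_n[\mathbf e_m,\sK_n]|^2-\tfrac12|M_n[\mathbf e_{m^\star},\sK_n]|^2.
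\]
If $m$ is incorrect, then $\LR_n^{(m)}/n$ converges almost surely to a negative constant.
\end{Lem}

\begin{proof}
We drop the index $m$, and $E_{j-1}$ denotes conditioning on $\F_{(j-1)h}$. It\^o's formula gives
\[
\Delta_jX=\sqrt hC_{j-1}\xi_j+O^*(h),\quad E_{j-1}\Delta_jX=hA_{j-1}+O^*(h^{3/2}),\quad E_{j-1}(\Delta_jX)^2=hC_{j-1}^2+O^*(h^2).
\]
Put $\Sigma_j=\sum_{l=1}^{j-1}\varrho^l\Delta_{j-l}X$ and $\chi_j=\xi_j^2-1+2\xi_j\sum_{l=1}^{j-1}\varrho^l\xi_{j-l}$. The $\chi_j$ are martingale differences. As $k\leq L_1$,
\begin{equation}\label{Rj}
\frac{R_j}{hC_{j-1}^2}=1+\chi_j+\upsilon_j,\qquad\upsilon_j=O^*(\sqrt h),\qquad E_{j-1}\upsilon_j=2(A/C^2)_{j-1}\Sigma_j+O^*(h).
\end{equation}
For a weight $\varphi$,
\[
\sum_j\varphi_{j-1}\Sigma_j=\sum_{l\geq1}\varrho^l\sum_{j>l}\varphi_{j-l-1}\Delta_{j-l}X+O^*(nh)=O^*(nh).
\]
With Burkholder's inequality this gives $\sum_jw_{j-1}\upsilon_j=O^*(nh)$. Also $\chi_j=2h^{-1/2}\int_{(j-1)h}^{jh}Y_sdW_s$, where $Y$ is formed with $\sK_n$. Hence
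\begin{equation}\label{score}
n^{-1/2}\p_\gam\G_{1,n}(\gam^\star)=n^{-1/2}\sum_jw_{j-1}(\chi_j+\upsilon_j)\approx\sqrt2M_n[w,\sK_n]=O^*(1).
\end{equation}

Let $\G_1(\gam)=-\frac12\pi_0\big(\log c^2(\cdot,\gam)+C^2/c^2(\cdot,\gam)\big)$. By \eqref{Rj}, Burkholder's inequality and Lemma \ref{lem_av}, the difference $n^{-1}\G_{1,n}-\G_1$ and its first three derivatives are $O^*(\sqrt h+T^{-1/2})$ at each $\gam$. By Sobolev's inequality, the difference and its first two derivatives are $\approx0$ in the supremum norm.

Since $C>0$, the measure $\pi_0$ has full support. So $\G_1(\gam)\leq-\frac12\pi_0(\log C^2+1)$, with equality only if $c(\cdot,\gam)=C$. This and compactness prove the claim on incorrect candidates. For a correct candidate, $\gam^\star$ is the unique maximizer of $\G_1$ and $\p_\gam^2\G_1(\gam^\star)=-\I$. On an overwhelming event, $\hat\gam_n$ therefore lies in a small ball around $\gam^\star$ on which $\p_\gam^2\G_{1,n}\leq-n\I/2$. Taylor's formula and \eqref{score} give the expansion of $\hat\gam_n$, and
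\[
\G_{1,n}(\hat\gam_n)-\G_{1,n}(\gam^\star)\approx\I^{-1}\big[M_n[w,\sK_n],M_n[w,\sK_n]\big]=\tfrac12|M_n[\mathbf e,\sK_n]|^2.
\]
The value $\G_{1,n}(\gam^\star)$ is the same for all correct candidates.
\end{proof}

\subsection{The upper envelope}

\begin{Lem}\label{lem_up}
Let $\mathbf e$ be a finite orthonormal system of weights in $L^2(\pi_0)$. Almost surely,
\[
\limsup_{n\to\infty}\frac{|M_n[\mathbf e,\sK_n]|^2}{2\Lambda_n}\leq1
\]
in the plain case, and also in the smoothed case if the design is regular. In the smoothed case with a general design, the bound holds with $3/2$ in place of $1$.
\end{Lem}

\begin{proof}
By linearity and a finite net of directions, it is enough to treat one weight $f$ with $\pi_0(f^2)=1$. We split $\sK_n=(\sK_n-\bar\sK_n)+\bar\sK_n$. Lemma \ref{lem_br}(a), \eqref{bern} and the Borel--Cantelli lemma give
\begin{equation}\label{up1}
|M_n[f,\sK_n-\bar\sK_n]|\leq(1+o(1))\sqrt{2L_1}\,\|\sK_n-\bar\sK_n\|\quad a.s.
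\end{equation}

Let $U_n=M_n[f,\bar\sK_n]/\|\bar\sK_n\|$ and $y_n=(\log n,\log h_n)$. By \eqref{normK}, $\|\bar\sK_n\|^2$ is of exact order $k$. The functions $\bar\sK_n$ and $k\p_r\bar\sK_n$ are $O(e^{-r/(2k)})$. In the smoothed case so is $k\p_k\bar\sK_n$, and $\log k_n$ is Lipschitz in $\log n$. Consequently, for $|y_n-y_{n'}|\leq1$,
\[
\iint\big(\Phi_n[\bar\sK_n]-\Phi_{n'}[\bar\sK_{n'}]\big)^2drdt\lesssim k|y_n-y_{n'}|.
\]
By Lemma \ref{lem_br} there are constants $B,\epsilon>0$ such that, almost surely, for all large $n$ and all such $n'$,
\[
\langle U_n\rangle\leq1+n^{-\epsilon},\qquad\langle U_n-U_{n'}\rangle\leq B|y_n-y_{n'}|+n^{-\epsilon}.
\]

Fix a small $\delta>0$ and divide the plane into squares of side $\delta$. In the $i$-th column $i\delta\leq\log n<(i+1)\delta$, the points $y_n$ occupy $O(i^{\nu-1})$ squares. Here $\nu=2$ in general and $\nu=1$ for a regular design. Divide each of these squares into subsquares of side $\delta/i^2$. Choose a representative index in every occupied square and in every occupied subsquare. By \eqref{bern} and the Borel--Cantelli lemma, the following hold almost surely for all large $i$, with $B'$ independent of $\delta$.
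\begin{itemize}
\item At the representatives of the squares, $|U|\leq(1+\delta)\sqrt{2\nu\log i}$.
\item From a square to each of its subsquares, $U$ changes by at most $B'\sqrt{\delta\log i}$, since there are $O(i^5)$ such pairs.
\item From a subsquare to each index $n$ in it, $U$ changes by at most $B'\sqrt{\log n}/i=o(1)$.
\end{itemize}
Since $\log i\sim L_2$ and $\delta$ is arbitrary, $\limsup|U_n|/\sqrt{2\nu L_2}\leq1$. Together with \eqref{up1} and \eqref{normK}, this yields
\[
\tfrac12M_n[f,\sK_n]^2\leq(1+o(1))\left(\sqrt{\frac{L_1}{3(2k-1)}}+\|\bar\sK_n\|\sqrt{\nu L_2}\right)^2.
\]
For $k=1$ the right side is $\sim L_1/3$. In the smoothed case, $\|\bar\sK_n\|^2\sim k_n$ and $L_1/(6k_n)=k_nL_2=\lambda_n/4$ for large $n$. The right side is then $\sim\lambda_n(1+\sqrt\nu)^2/4$, and $(1+\sqrt2)^2/4<3/2$.
\end{proof}

\subsection{Perturbations hidden by the choice of the grid}

Fix a weight $f$ with $\pi_0(f^2)=1$ and a number $\theta>0$. We consider the two kernel sequences
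\[
\text{(I)}\quad g_n=\sqrt{6\theta L_1}\,(\sJ-\bar\sJ),\qquad\qquad\text{(II)}\quad g_n=\sqrt{2\theta\lambda_n}\,\sL_n.
\]
By \eqref{normK} and \eqref{normL},
\begin{equation}\label{budget}
\|g_n\|^2\sim2\theta L_1\ \text{ in both cases},\qquad\bar g_n=0\ \text{ in case (I)},\qquad\|\bar g_n\|^2\sim2\theta L_2\ \text{ in case (II)}.
\end{equation}
Let $G_n=M_n[f,g_n]$. Let $\Q_n$ be the probability measure whose $P$-density is $\EE(G_n)$, stopped when the bracket reaches $\|g_n\|^2+1$. The second moment of this density is at most $\exp(\|g_n\|^2+1)=n^{O(1)}$. Hence overwhelming events remain overwhelming under $\Q_n$. In particular, with $\Q_n$-probability tending to one there is no stopping. Let $M$ be a continuous local martingale under $P$, and suppose that $\langle M\rangle\leq v_n$ on an overwhelming event. Girsanov's theorem and \eqref{bern} then show that
\begin{equation}\label{shift}
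M=\langle M,G_n\rangle+O_p(\sqrt{v_n})\qquad\text{under }\Q_n.
\end{equation}

\begin{Lem}\label{lem_mix}
Let the design be regular and $0<\eta<1/5$. There are finitely supported probability weights $\omega_I$ on $\{n\geq I\}$, depending only on $\eta$, with the following property. If $\theta\leq1-5\eta$, then in both cases \textup{(I)} and \textup{(II)} the mixture $\sum_n\omega_I(n)\Q_n$ converges to $P$ in total variation as $I\to\infty$. Consequently, for arbitrary events $E_n$,
\begin{equation}\label{io}
P(E_n\text{ infinitely often})\geq\limsup_{I\to\infty}\sum_n\omega_I(n)\Q_n(E_n)\geq\liminf_{n\to\infty}\Q_n(E_n).
\end{equation}
\end{Lem}

\begin{proof}
Define clusters of indices by
\[
N_i=\lceil\exp(i^{1+\eta})\rceil,\qquad\mathcal N_i=\{N_i+j\lceil N_i^\eta\rceil:0\leq j\leq N_i^{1-2\eta}\}.
\]
Under $\omega_I$ we draw $i$ uniformly from $\{I+1,\dots,2I\}$, and then $n$ uniformly from $\mathcal N_i$. For large $I$ the clusters are disjoint and lie in $[N_I,N_I^5]$. Put
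\[
H_i=M_{N_i}[f,\bar g_{N_i}],\qquad v_i=\|\bar g_{N_i}\|^2,\qquad\ell_i=\log\log N_i=(1+\eta)\log i+o(1).
\]
Uniformly in $n,n'\in\mathcal N_i$, the function $r\mapsto\bar g_{n'}(rh_n/h_{n'})$ is at distance $o(\sqrt{\ell_i})$ from $\bar g_{N_i}$. This is trivial in case (I). In case (II) it follows from the formula for $\bar\sL_n$ in \eqref{normL}, since $k_n\to\infty$ and since $k_n$, $\lambda_n$ and $h_n$ vary by factors $1+o(1)$ on a cluster. If $n<n'$ belong to different clusters, then $h_{n'}/h_n\lesssim\exp(-I^\eta/2)$, while $\log n'=I^{O(1)}$.

Lemma \ref{lem_br} therefore provides an event $\Omega_I$, with $P(\Omega_I^c)=O(N_I^{-q})$ for every $q$, on which the following hold uniformly:
\begin{align}
&\langle G_n\rangle=\|g_n\|^2+o(1);\label{b1}\\
&\langle G_n,G_{n'}\rangle,\ \langle G_n,H_i\rangle,\ \langle H_i\rangle=v_i+o(\ell_i)&&\text{for distinct }n,n'\in\mathcal N_i;\label{b2}\\
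&\langle G_n,G_{n'}\rangle=o(1)&&\text{for $n,n'$ in different clusters}.\label{b3}
\end{align}
For $n\in\mathcal N_i$ let
\[
F_n=\Omega_I\cap\{\EE(G_n)\leq N_i^{1-3\eta}\}\cap\{H_i\leq v_i+\eta\ell_i\},\qquad Z_n=\EE(G_n)1_{F_n}.
\]
By \eqref{budget} and \eqref{shift}, under $\Q_n$ we have $\log\EE(G_n)=(\theta+o_p(1))\log N_i$ and $H_i=v_i+o_p(\ell_i)$. Thus $EZ_n=\Q_n(F_n)\to1$ uniformly.

We next bound the second moments. First, $EZ_n^2\leq N_i^{1-3\eta}\leq\#\mathcal N_i$. For distinct $n,n'\in\mathcal N_i$ we use the identity
\[
\EE(G_n)\EE(G_{n'})=\EE(G_n+G_{n'}-H_i)\exp\Big\{H_i+\tfrac12\langle H_i\rangle+\langle G_n,G_{n'}\rangle-\langle G_n+G_{n'},H_i\rangle\Big\}.
\]
On $F_n$, by \eqref{b2} and \eqref{budget}, the expression in braces is at most
\[
v_i/2+\eta\ell_i+o(\ell_i)\leq(1-3\eta)\ell_i\leq(1-\eta)\log i.
\]
So $E[Z_nZ_{n'}]\leq i^{1-\eta}$. For different clusters we use \eqref{b3} and
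\[
\EE(G_n)\EE(G_{n'})=\EE(G_n+G_{n'})\exp\langle G_n,G_{n'}\rangle
\]
to get $E[Z_nZ_{n'}]\leq1+o(1)$. Altogether, $\bar Z_I=\sum_n\omega_I(n)Z_n$ satisfies
\[
E\bar Z_I\to1,\qquad E\bar Z_I^2\leq1+o(1)+\frac{1+(2I)^{1-\eta}}I\to1.
\]
Hence $\bar Z_I\to1$ in $L^2(P)$. The density of the mixture dominates $\bar Z_I$ and has mean one, so it tends to $1$ in $L^1(P)$. Finally,
\[
P\Big(\bigcup_{n\geq I}E_n\Big)\geq\sum_n\omega_I(n)\Q_n(E_n)-o(1),
\]
which gives \eqref{io}.
\end{proof}

\subsection{What the perturbation looks like on its own grid}

\begin{Lem}\label{lem_tr}
Let Assumption \ref{A_alt} hold, and let $\gam_n$ and $\theta>0$ be as in \eqref{alt}. Define $\Q_n$ by \textup{(II)} with $f=\sqrt{2/\theta}\,u^\top w_m$. Then the total variation distance between the laws of $\bX_n$ under $\Q_n$ and under $P_{\gam_n}$ tends to zero.
\end{Lem}

\begin{proof}
We drop the index $m$ and work on the space of paths on $[0,T]$. Put $\mu=\sqrt{2\theta\lambda_n}$ and $\tau(t)=h\lfloor t/h\rfloor$. We construct a measure whose grid marginal is explicit and close to that of $P_{\gam_n}$, and then we compare it with $\Q_n$.

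\smallskip
\noindent\emph{Step 1: an explicit chain.}
Let $\Psi_\gam(x)=\int_0^xdy/c(y,\gam)$, which is a bijection of $\R$, and let $b_\gam=A/c(\cdot,\gam)-\p_xc(\cdot,\gam)/2$. Under $P_\gam$, the process $\Psi_\gam(X_t)$ has unit diffusion coefficient and drift $b_\gam(X_t)$. Let $\tilde P_\gam$ be the law obtained by replacing this drift with $b_\gam(X_{\tau(t)})$. The two laws are equivalent. By Girsanov's theorem and Assumption \ref{A_alt}, the Kullback--Leibler divergence of $P_\gam$ from $\tilde P_\gam$ is
\[
\frac12E_\gam\int_0^T\big(b_\gam(X_t)-b_\gam(X_{\tau(t)})\big)^2dt\lesssim nh^2,
\]
uniformly near $\gam^\star$. By Pinsker's inequality we may replace $P_{\gam_n}$ by $\tilde P_{\gam_n}$.

Write $\tilde P=\tilde P_{\gam^\star}$ and $\varepsilon_t=b_{\gam^\star}(X_t)-b_{\gam^\star}(X_{\tau(t)})=O^*(\sqrt h)$. Then
\begin{equation}\label{t1}
\log\frac{d\tilde P}{dP}=-\int_0^T\varepsilon_tdW_t-\frac12\int_0^T\varepsilon_t^2dt\approx0.
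\end{equation}
Here and below, $O^*$ and $\approx$ refer to $P$. Under $\tilde P$, the process $\tilde W=W+\int_0^\cdot\varepsilon_tdt$ is a Wiener process independent of $X_0$. The sample $\bX_n$ generates the same $\sigma$-field as $X_0$ and the variables $\tilde\xi_j=h^{-1/2}\Delta_j\tilde W=\xi_j+O^*(h)$.

\smallskip
\noindent\emph{Step 2: its likelihood ratio.}
Up to a constant, the log-likelihood of $\bX_n$ under $\tilde P_\gam$ is
\[
\mathbb L_n(\gam)=-\sumj\Big\{\log c(X_j,\gam)+\frac12z_j(\gam)^2\Big\},\qquad
z_j(\gam)=\frac{\Psi_\gam(X_j)-\Psi_\gam(X_{j-1})-hb_\gam(X_{j-1})}{\sqrt h}.
\]
At $\gam^\star$ we have $z_j=\tilde\xi_j$. With $\dot w=\p_\gam^2\log c(\cdot,\gam^\star)$, It\^o's formula gives
\[
\p_\gam z_j=-\frac1{\sqrt h}\int_{(j-1)h}^{jh}w(X_t)dW_t+\sqrt h\,(wC')_{j-1}+O^*(h),\qquad
\p_\gam^2z_j=(w^{\otimes2}-\dot w)_{j-1}\xi_j+O^*(\sqrt h).
\]
The $j$-th summand $-w_j-z_j\p_\gam z_j$ of $\p_\gam\mathbb L_n(\gam^\star)$ thus equals $w_{j-1}(\xi_j^2-1)+O^*(\sqrt h)$. Its conditional mean is
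\[
-E_{j-1}w_j+\frac1h\int_{(j-1)h}^{jh}E_{j-1}w(X_t)dt+O^*(h)=O^*(h).
\]
Hence $n^{-1/2}\p_\gam\mathbb L_n(\gam^\star)\approx\sqrt2M_n[w,\sJ]$. The $j$-th summand of $\p_\gam^2\mathbb L_n(\gam^\star)$ is
\[
\dot w_{j-1}(\xi_j^2-1)-2w_{j-1}^{\otimes2}\xi_j^2+O^*(\sqrt h),
\]
so $n^{-1}\p_\gam^2\mathbb L_n(\gam^\star)\approx-\I$ by Lemma \ref{lem_av}. As $\sup_\gam|\p_\gam^3\mathbb L_n|=O^*(n)$, Taylor's formula yields
\begin{equation}\label{t2}
\mathbb L_n(\gam_n)-\mathbb L_n(\gam^\star)\approx\mu M_n[f,\sJ]-\mu^2/2.
\end{equation}

\smallskip
\noindent\emph{Step 3: tilting the bridges.}
Let $\ell=\lceil L_1^3\rceil$ and $\sD=(\sL_n-\sJ)1_{\{l\leq\ell\}}$. Define
\[
D_j=\frac1h\int_{(j-1)h}^{jh}\int_0^t\sD\Big(\frac th,\frac{t-s}h\Big)d\tilde W_sd\tilde W_t,\qquad
H=\mu\sqrt{\frac2n}\sumj f_{j-1}D_j .
\]
Replace $\tilde W$ by $W$ in the inner and the outer integral, replace $f_{j-1}$ by $f(X_t)$, and remove the cutoff. The respective errors are $O^*(h)$, $O^*(\sqrt{Th})$, $O^*(\sqrt h)$ and $O^*(n^{-1})$. Thus
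\begin{equation}\label{t3}
H\approx\mu M_n[f,\sL_n-\sJ].
\end{equation}

Under $\tilde P$, the bridges of $\tilde W$ over the sampling intervals are independent of one another and of $\bX_n$. Decompose $L^2[0,T]$ into the step functions on the grid and their orthogonal complement. By \eqref{cell}, the symmetrized kernel of $D_j$ has integral zero over every product of two sampling intervals. So $D_j$ has no component which is quadratic in $\tilde\xi=(\tilde\xi_i)$. It is the sum of a term bilinear in $\tilde\xi$ and the bridges, and a centered quadratic form in the bridges.

Given $\bX_n$ the numbers $f_{j-1}$ are constants. Diagonalizing the quadratic form, we see that $H$ is conditionally distributed as
\[
\sum_i\{\al_i\zeta_i+\beta_i(\zeta_i^2-1)\}
\]
with independent standard normal $\zeta_i$. The $|\beta_i|$ are bounded by the operator norm of the symmetrized kernel of $H$. This kernel vanishes for $|t-s|>(\ell+1)h$, and it is bounded by a constant times $\mu(Th)^{-1/2}\max_j|f_j|$. Schur's test gives
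\[
\max_i|\beta_i|\lesssim\mu\ell n^{-1/2}\max_j|f_j|.
\]
The event $\Omega'_n=\{\max_j|f_j|\leq n^{1/4}\}$ is overwhelming and depends only on $\bX_n$. On it,
\begin{equation}\label{t4}
\log\tilde E[e^H|\bX_n]=\sum_i\Big\{\frac{\al_i^2}{2(1-2\beta_i)}-\beta_i-\frac12\log(1-2\beta_i)\Big\}=\frac{\mathcal V}2\big(1+O(n^{-1/5})\big),
\end{equation}
where $\mathcal V=\sum_i(\al_i^2+2\beta_i^2)=\tilde E[H^2|\bX_n]$.

To evaluate $\mathcal V$, note that $D_j$ and $D_{j'}$ are conditionally centered, and conditionally independent if $|j-j'|>\ell$. Otherwise $\tilde E[D_jD_{j'}|\bX_n]=\Pi_{jj'}(\tilde\xi)$, where $\Pi_{jj'}$ is a nonrandom polynomial of degree at most two in the $\tilde\xi_i$ with $|i-j|\leq2\ell$. Its coefficients are bounded by a power of $\log n$. Therefore
\[
\mathcal V=\frac{2\mu^2}n\sum_{|j-j'|\leq\ell}f_{j-1}f_{j'-1}\Pi_{jj'}(\tilde\xi)
\approx\frac{2\mu^2}n\sum_jf_{j-1}^2\sum_{j':|j'-j|\leq\ell}\Pi_{jj'}(\xi).
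\]
We have $E\Pi_{jj'}(\xi)=\tilde E[D_jD_{j'}]$. This is zero for $j\neq j'$, and it equals $\|\sD\|^2/2$ for $j=j'>\ell$. Lemma \ref{lem_av} now gives
\begin{equation}\label{t5}
\mathcal V\approx\mu^2\|\sL_n-\sJ\|^2.
\end{equation}

\smallskip
\noindent\emph{Step 4: conclusion.}
Define $\tilde\Q_n$ by
\[
\frac{d\tilde\Q_n}{d\tilde P}=e^{\mathbb L_n(\gam_n)-\mathbb L_n(\gam^\star)}\left(1_{\Omega_n'}\frac{e^H}{\tilde E[e^H|\bX_n]}+1_{(\Omega_n')^c}\right).
\]
The second factor has conditional mean one given $\bX_n$. So $\tilde\Q_n$ is a probability measure, and $\bX_n$ has exactly the same law under $\tilde\Q_n$ as under $\tilde P_{\gam_n}$. Combining \eqref{t1}--\eqref{t5} with \eqref{dual} and Lemma \ref{lem_br}(a), we find
\[
\log\frac{d\tilde\Q_n}{dP}\approx\mu M_n[f,\sL_n]-\frac{\mu^2}2\|\sL_n\|^2\approx\log\frac{d\Q_n}{dP}.
\]
The ratio of the two densities is thus $1+o(1)$, uniformly on an event whose $\Q_n$-probability tends to one. Both measures have mass one, so their total variation distance tends to zero.
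\end{proof}

\subsection{Proofs of the main results}\mbox{}

\medskip
\noindent\textbf{Proof of Theorems \ref{thm_plain} and \ref{thm_smooth}.}
The upper bounds follow from Lemmas \ref{lem_exp} and \ref{lem_up}. Let the design be regular, let $f$ be a weight with $\pi_0(f^2)=1$, and let $\theta<1$. Use (I) in the plain case and (II) in the smoothed case. By \eqref{normK} and \eqref{dual}, $(\sK_n,g_n)=\sqrt{2\theta\Lambda_n}$ in both cases, and $\|\sK_n\|^2=o(\Lambda_n)$. So \eqref{shift} gives $M_n[f,\sK_n]/\sqrt{2\Lambda_n}\to\sqrt\theta$ in $\Q_n$-probability. Apply \eqref{io}, let $\theta\uparrow1$, and recall Lemma \ref{lem_up}. We obtain
\begin{equation}\label{law}
\limsup_{n\to\infty}\frac{|M_n[f,\sK_n]|}{\sqrt{2\Lambda_n}}=1\quad a.s.
\end{equation}

For a correct $m\neq m^\star$ we have $\dim V_m>\dim V_{m^\star}$, so we may take $f\in V_m$ orthogonal to $V_{m^\star}$. Apply Lemma \ref{lem_up} to the orthonormal system $(f,\mathbf e_{m^\star})$. Along a random subsequence which realizes \eqref{law}, it forces $|M_n[\mathbf e_{m^\star},\sK_n]|^2=o(\Lambda_n)$. Since $|M_n[\mathbf e_m,\sK_n]|\geq|M_n[f,\sK_n]|$, Lemma \ref{lem_exp} gives $\limsup\LR_n^{(m)}/\Lambda_n\geq1$.

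Finally, the criterion of $m$ minus that of $m^\star$ equals $\LR_n^{(m)}-(p_m-p_{m^\star})\pen_n$. For incorrect $m$ this is eventually negative, because $\pen_n=o(n)$. Above the threshold it is eventually negative for every correct $m\neq m^\star$ as well. Below the threshold it is positive infinitely often for a correct $m$ with $p_m-p_{m^\star}=d$.
\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm_opt}.}
The inequality in (i) follows from \eqref{io} in case (II) and Lemma \ref{lem_tr}. For the consequence, take $B_n=\{\tilde m_n\neq m^\star\}$.

For (ii), let $f$ and $\Q_n$ be as in Lemma \ref{lem_tr}. By \eqref{shift} and \eqref{dual}, every weight $e$ satisfies
\[
M_n[e,\sK_n]=\sqrt{2\theta\lambda_n}\,\pi_0(ef)+o_p(\sqrt{\lambda_n})\qquad\text{under }\Q_n.
\]
The expansions of Lemma \ref{lem_exp} hold on overwhelming events, and hence also under $\Q_n$. As $f$ is a unit vector of $V_m$ orthogonal to $V_{m^\star}$, we get $\LR_n^{(m)}/\lambda_n\to\theta$ in $\Q_n$-probability. This statistic is a function of $\bX_n$, so Lemma \ref{lem_tr} transfers the convergence to $P_{\gam_n}$.
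\qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor_est}.}
The weight $\sqrt2z^\top\I_m^{-1}w_m$ has squared norm $\I_m^{-1}[z,z]$. Thus (i) follows from Lemma \ref{lem_exp} and \eqref{law}.

For (ii), fix a rational vector $u$ with $z^\top u>0$ and a rational $\eta\in(0,1/5)$. Let $S$ be a compact subset of $\{\gam\in\Theta_m:\I(\gam)[u,u]\leq1-5\eta\}$. Put
\[
\psi_n^\pm(\gam)=P_\gam\big(\pm z^\top(\tilde\gam_n-\gam)\geq0\big),\qquad
\psi(\gam)=P_\gam\big(\limsup_n s_n^{-1}|z^\top(\tilde\gam_n-\gam)|\geq z^\top u\big).
\]
For $\gam\in S$, apply \eqref{io} and Lemma \ref{lem_tr} under $P_\gam$, in the direction $\pm u$, to the events $\{\pm z^\top(\tilde\gam_n-\gam)\geq s_nz^\top u\}$. For both signs this gives
\[
\psi(\gam)\geq\limsup_{I\to\infty}\sum_n\omega_I(n)\psi_n^\pm(\gam\pm s_nu),
\]
with weights which do not depend on $\gam$. Translation of $1_S$ is continuous in $L^1$, so
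\[
\int_S\psi_n^\pm(\gam\pm s_nu)d\gam=\int_S\psi_n^\pm(\gam)d\gam+o(1).
\]
Since $\psi_n^++\psi_n^-\geq1$, the reverse Fatou lemma yields $\int_S(2\psi-1)d\gam\geq0$. As $S$ is arbitrary, $\psi\geq1/2$ almost everywhere on $\{\I(\gam)[u,u]\leq1-5\eta\}$.

Discard the null sets belonging to all rational pairs $(u,\eta)$. For each remaining $\gam$, choose rational vectors $u$ with $\I(\gam)[u,u]<1$ and $z^\top u\uparrow\sqrt{\I(\gam)^{-1}[z,z]}$. The corresponding events decrease to the event in (ii).
\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm_drift}.}
Almost surely, $\hat c=c_{m^\star}(\cdot,\hat\gam_{m^\star,n})$ for all large $n$. Up to a term common to all drift candidates, \eqref{gql2} is then the value at $\gam=\hat\gam_{m^\star,n}$ of
\[
\mathbb H_n(\al,\gam)=\sumj\frac{a_{j-1}(\al)\Delta_jX-ha_{j-1}^2(\al)/2}{c_{m^\star}^2(X_{j-1},\gam)}.
\]
We use Lemma \ref{lem_av} and the inequalities of Burkholder and Sobolev as in Lemma \ref{lem_exp}. They give
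\[
T^{-1}\mathbb H_n\approx\pi_0\big((aA-a^2/2)/c_{m^\star}^2\big)
\]
uniformly in $(\al,\gam)$, together with two derivatives. By Lemma \ref{lem_exp}, $\hat\gam_{m^\star,n}\approx\gam_{m^\star}^\star$. An incorrect drift candidate therefore loses an amount of order $T$, and it is eventually rejected.

For a correct candidate we use $\Delta_jX-hA_{j-1}=\int_{(j-1)h}^{jh}C(X_t)dW_t+O^*(h^{3/2})$. It shows that $\sup_\gam|\p_\gam\p_\al\mathbb H_n(\al^\star,\gam)|=O^*(\sqrt T)$, and that
\[
T^{-1/2}\p_\al\mathbb H_n(\al^\star,\hat\gam_{m^\star,n})\approx\mathsf N_n[\p_\al a(\cdot,\al^\star)/C],\qquad
\mathsf N_n[f]:=T_n^{-1/2}\int_0^{T_n}f(X_t)dW_t.
\]
The likelihood ratio expansion of Lemma \ref{lem_exp} thus holds with $\mathsf N_n$ in place of $M_n[\cdot,\sK_n]$, and with the spans of $\p_\al a/C$ in place of the $V_m$.

Let $\pi_0(f^2)=1$. Then $\sqrt{T_n}\,\mathsf N_n[f]=\mathsf B_{\sigma_n}$ for a Wiener process $\mathsf B$, where $\sigma_n=\int_0^{T_n}f^2(X_t)dt\sim T_n$ almost surely. The LIL gives $\limsup|\mathsf N_n[f]|/\sqrt{2\log\log T_n}\leq1$, and a finite net extends this to orthonormal systems. For a regular design, $\sigma_{n+1}/\sigma_n\to1$. By Strassen's theorem \cite{Str}, the paths $s\mapsto\mathsf B_{st}/\sqrt{2t\log\log t}$ on $[0,1]$ are almost surely equicontinuous as $t\to\infty$. So the upper limit along $(\sigma_n)$ equals one. The last two paragraphs of the proof of Theorems \ref{thm_plain} and \ref{thm_smooth} now apply with $\Lambda_n=\log\log T_n$.
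\qed

\end{document}
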